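# Collusion-Proof Feedback for Sanctioning Mechanisms with Blind Delivery

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller whose income depends on buyer feedback has a reason to buy that feedback. If he and all his buyers pool their information and money, and know who received which unit, no mechanism induces costly effort. We show that this changes when the platform secretly shuffles a batch of $n$ units before delivery. Players are risk neutral, each buyer sees only a noisy signal of her unit, and no report is trusted.

For binary signals and $n\ge3$, an explicit collusion-proof scheme obtains honest reports and full effort on $n-1$ units, unless false praise and false complaints are exactly equally likely. In that case we obtain $\lfloor n/2\rfloor$ units. Both numbers are optimal. For any known finite signal technology, an effort whose signal distribution is not a mixture of the others can be obtained on all but constantly many units if and only if no symmetry of the technology disguises a cheaper effort as it. For almost every technology, the same guarantee holds for every effort that could be strictly induced with verifiable signals.

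## 1 INTRODUCTION

Online marketplaces learn what their sellers deliver by asking the buyers. In a *signaling* mechanism, the answers reveal a fixed quality. In a *sanctioning* mechanism, they determine a reward that is meant to keep the seller from cheating. Both need honest reports, although reporting takes time and lying can pay.

The peer prediction method of Miller, Resnick and Zeckhauser (2005) addresses this problem for signaling by scoring each report against another. Witkowski (2010) carried the method over to sanctioning. He takes the seller's strategy as given and shows that his payment scheme is feasible exactly when buyers are unsure whether the seller is strategic or committed to cooperation. Among the motives for lying, he mentions payments from sellers. He models these motives by a fixed bound on the gain from an individual lie.

A seller can do more than offer a fixed bribe. He controls the quality on which the buyers report. He can therefore cheat everyone, draw the signals that honest work would have produced, and pay the buyers to submit those. The mechanism sees nothing unusual, and the group shares the saved cost. This attack also applies to repeated interaction with the same buyer (Jurca and Faltings 2007), to escrow (Witkowski, Seuken and Parkes 2011), and to contracts that test a monitor by secretly asking the worker to shirk (Rahman 2012).

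Existing defenses restrict the colluders. Jurca and Faltings (2009) limit their number, coordination or side payments, and observe that nothing can be done in their model when all reporters collude and share money. Multi-task peer prediction relies on reporters who do not coordinate their answers task by task (Dasgupta and Ghosh 2013; Kong and Schoenebeck 2019; Kong 2022). Gao, Wright and Leyton-Brown (2016) show how cheap shared signals undermine such guarantees. Contract theory exploits asymmetric information among the colluders (Ortner and Chassang 2018; von Negenborn and Pollrich 2020).

In this paper, the seller and all buyers may act as a single player. We give the platform one additional ability, which we call *blind delivery*: it collects $n$ units from the seller and hands them out in a secret random order. It never inspects or alters a unit. We prove the following.

- If the colluders know the assignment, no costly effort can be induced (Proposition 1).
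- With blind delivery and Witkowski's binary signals, the largest number of units that can receive full effort is exactly $n-1$ for every $n\ge 3$. The exception is symmetric noise, where it is exactly $\lfloor n/2\rfloor$ (Theorem 6).
- For known finite signal technologies without symmetries, any effort that can be strictly induced with verifiable signals can be induced on all but constantly many units. For efforts that are not statistical mixtures of others, we give an exact condition for every technology (Theorem 10).
- With known asymmetric binary noise, the loss stays constant even if the seller can mark the units, provided the mechanism knows a bound on the number of marks (Theorem 12).

None of the schemes uses commitment types or a long-lived seller. The binary scheme needs only bounds on the signal probabilities that fix the direction of the asymmetry. Witkowski lists short-lived sellers and reliance on bounds as his two directions for future work.

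Several ingredients are borrowed. Prescribed low effort as a test of monitors is Rahman's idea. Secret shuffling underlies the triangle test of sensory analysis and the graph non-isomorphism protocol of Goldreich, Micali and Wigderson (1991). Dellarocas (2000) proposed anonymity as a defense against unfair ratings. Rewarding information that manipulation can only destroy, with relabeling as the remaining obstacle, is the theme of Kong and Schoenebeck (2019), and Kong (2022) induces effort by thresholds on the joint distribution of reports. What is new is the exact analysis when the producer of the signals and all their observers collude.

## 2 THE MODEL

We keep Witkowski's hidden effort, noisy signals, lying benefits and reporting costs. We refer to the seller as he and to a buyer as she. All players are risk neutral.

### 2.1 PROCEDURE

There are $n$ buyers, a finite set $Q$ of at least two efforts and a finite set $S$ of signals. Effort $q$ costs $c(q)$ and produces a signal with distribution $f_q$, written as a row vector. We call $f$ the *technology* and put $\bar c=\max c-\min c$.

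1. The mechanism announces a *plan* $\mathbf t\in Q^n$ and a payment scheme.
2. The seller privately chooses $\mathbf q\in Q^n$, at cost $c(\mathbf q)=\sum_jc(q_j)$, and hands over $n$ numbered units.
3. The mechanism draws a secret uniform bijection $\pi$ from buyers to units. The units generate independent signals $x_j\sim f_{q_j}$. Buyer $i$ sees only $s_i=x_{\pi(i)}$. The seller sees neither $x$ nor $\pi$.
4. The buyers submit reports $\mathbf r\in S^n$. The mechanism sorts them by unit, $y=\mathbf r\circ\pi^{-1}$, and pays every player a function of $(y,\pi)$.

Reporting costs a buyer at most $C$, and lying brings her an outside benefit of at most $\Delta$. A buyer who does not report is paid nothing, and a default signal is entered for her.

We make two normalizations. The vectors $f_q$ are distinct, since among identical efforts only a cheapest one matters. The likelihood vectors $(f_q(s))_{q\in Q}$ are nonzero and pairwise non-proportional, since proportional signals say the same about effort and can be merged.

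### 2.2 SYMMETRIES

Let $P$ be the convex hull of the $f_q$. An effort is *extreme* if its distribution is a vertex of $P$. Let $Z$ be the set of extreme efforts and $F$ the $Z\times S$ matrix with rows $f_z$. Every $f_q$ is a mixture of these rows, so the columns of $F$ are also nonzero and pairwise non-proportional.

A *symmetry* is a permutation $\rho$ of $S$, identified with its matrix, such that $P\rho=P$. The symmetries form a group $G$. For almost every $f$ this group is trivial, because any other symmetry imposes a nontrivial linear equation $f_q\rho=f_{q'}$.

An *imitation* of effort $e$ is a lottery over efforts whose signal distribution is mapped to $f_e$ by some symmetry. Its cost is the expected cost of the lottery. If $e$ is extreme, every imitation is a single extreme effort.

### 2.3 THE BINARY MODEL

In Witkowski's setting, $S=\{0,1\}$, where $1$ is the high signal, and $Q=\{1,\dots,M\}$. Both $c(q)$ and $f_q(1)\in(0,1)$ increase strictly in $q$. We write

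$$a=f_1(1),\qquad b=f_M(1),\qquad \beta=|a+b-1|,\qquad \zeta=\min_{q<M}\big(f_{q+1}(1)-f_q(1)\big).$$

Thus $a$ is the probability of false praise and $1-b$ that of a false complaint. Exchanging the two signals is a symmetry exactly when $\beta=0$.

## 3 MECHANISM FRAMEWORK

### 3.1 SOLUTION CONCEPT

A *joint strategy* consists of efforts $\mathbf q$ and a rule $R:S^n\to S^n$ that turns the pooled signals $\mathbf s$ into reports. Both may depend on shared randomness, although by averaging it suffices to consider deterministic deviations. *Truthful play* means $\mathbf q=\mathbf t$ and $\mathbf r=\mathbf s$.

**Definition 1** (Enforcement). A scheme *enforces* $\mathbf t$ if the following hold.

- **(E1)** No joint strategy gives the seller a higher expected payment, net of effort cost, than truthful play.
- **(E2)** No joint strategy gives any buyer a higher expected payment than truthful play.
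- **(E3)** Every report is paid more than $C$. If the other players are truthful, then, given a buyer's signal, each lie lowers her expected payment by more than $\Delta$.

Summing (E1) and (E2) shows that no coalition can increase its payments net of effort costs. There is thus no surplus from which to finance a bribe. Condition (E3) supplies the individual honesty and participation constraints.

For impossibility results we use a weaker requirement. A mechanism is *collusion-proof* if the behavior it prescribes maximizes the expected sum of all payments minus effort costs. This is the objective of a seller who has bought the buyers' reports and their claims to payment. The buyers' enjoyment of the good does not enter, because hidden effort cannot be written into a side contract.

A family of schemes has a *linear budget* if payments are nonnegative and always sum to at most a constant times $n$. The constant may depend on $f,c,C$ and $\Delta$. A fixed fee can then balance the budget in expectation without changing the incentives for effort or reporting.

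### 3.2 WHAT COLLUDERS CAN SIMULATE

The following bounds cover every mechanism in which production precedes delivery. The mechanism may randomize, exchange arbitrary private messages with the players, and base the assignment on those messages.

**Proposition 1.** *In a collusion-proof mechanism, the following hold with probability one.*

*(a) If the buyers see the numbers of their units, every unit receives a cheapest effort.*

*(b) The units do not all receive the same effort, unless it is a cheapest one.*

*(c) If $e$ has an imitation of cost $c(e)-\gamma$ with $\gamma>0$, at most $n\bar c/(\bar c+\gamma)$ units receive $e$.*

*Proof.* The group follows the prescribed behavior until it calls for the production of some $\mathbf q$. If $\mathbf q$ violates the claim, the group produces something else and continues the prescribed behavior with substitute signals.

For (a), it uses a cheapest effort everywhere and draws the substitute for unit $j$ from $f_{q_j}$. For (b), it does the same. This needs no knowledge of the assignment, since all $f_{q_j}$ are equal.

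For (c), let $\rho$ be the symmetry of the imitation. The seller replaces $e$ by the imitation. He replaces every other $q_j$ by a lottery with signal distribution $f_{q_j}\rho^{-1}\in P$. All draws are independent, and every buyer applies $\rho$ to her signal. If $N$ units were to receive $e$, expected cost changes by at most $-\gamma N+\bar c(n-N)$. This is negative when the bound is violated.

In each case the substitutes have the same law as the prescribed signals, conditional on the assignment and all earlier messages. Expected payments are unchanged and expected cost falls, so a violation must have probability zero. □

The argument for (a) works sale by sale. It therefore also applies to a strategic seller in a sequential mechanism, with or without commitment types.

### 3.3 TESTS

We build schemes from small games. A *test* on $k$ units is a score $W:S^k\to\mathbb R$ together with a *template* $\mathbf t\in Q^k$. In the blind delivery game with $k$ buyers, its *value* at efforts $\mathbf q$ is

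$$V_W(\mathbf q)=\max_R\ \mathbb E\,W(y).$$

The test is *honest* if honest reports attain $V_W(\mathbf t)$. It has *margin* $\mu$ if, for all $s\ne r$, a buyer who reports $r$ whenever she sees $s$ lowers $\mathbb EW$ by at least $\mu$, with everything else truthful. It is *sound* if it is honest, has a positive margin, and $\mathbf t$ maximizes $V_W$.

We call $\mathbf q$ an *image* of $\mathbf t$ if some $\rho\in G$ satisfies $f_{q_j}\rho=f_{t_j}$ for all $j$. Buyers can relabel their signals in either direction, so an image has the same value as $\mathbf t$ under every score.

**Lemma 2.** *In the game with $n$ buyers, let $J$ be a tuple of $k$ distinct units and $I$ the set of their recipients. Under any joint strategy with efforts $\mathbf q$,*

$$\mathbb E[W(y_J)\mid I]\le V_W(\mathbf q_J).$$

*Equality holds if the test is honest, $\mathbf q_J$ is its template and reports are honest. If the test also has margin $\mu$, a buyer in $I$ who reports $r$ whenever she sees $s\neq r$ then lowers the left side by at least $\mu$.*

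*Proof.* Condition also on the assignment outside $I$ and the signals outside $J$. The assignment of $I$ to $J$ remains uniform, and $x_J$ keeps its law. The reports in $I$ are now a function of the signals in $I$. This is the game with $k$ buyers. □

**Lemma 3.** *Let $W\ge0$ be a sound test on $k$ units with margin $\mu$. Let $J_1,\dots,J_n$ be tuples, not necessarily different, on which the plan equals the template. For $\lambda>\Delta/(k\mu)$, the payments*

$$\tau_i=C+1+\lambda\sum_{j:\ \pi(i)\in J_j}W(y_{J_j})\tag{1}$$

*satisfy (E2) and (E3) and sum to at most $n(C+1+\lambda k\max W)$.*

*Proof.* Each event $\pi(i)\in J_j$ has probability $k/n$. By Lemma 2 and soundness, $\mathbb E\tau_i\le C+1+\lambda k\max V_W$, with equality under truthful play. Reporting $r$ on signal $s$ loses at least $\lambda k\mu>\Delta$ ex ante, hence at least that much conditional on $s$. The bound on the total holds because each tuple has $k$ recipients. □

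The next lemma adapts the revelation principle and the quadratic scoring rule to our game.

**Lemma 4.** *(a) For every test $(W,\mathbf t)$ there is an honest test $(W',\mathbf t)$ with $V_{W'}\le V_W$ and $V_{W'}(\mathbf t)=V_W(\mathbf t)$.*

*(b) Every template that contains all extreme efforts has an honest test with positive margin.*

*Proof.* (a) Let $R$ attain $V_W(\mathbf t)$. Let $W'(y)$ be the average of $W\big(R(y\circ\varphi)\circ\varphi^{-1}\big)$ over all bijections $\varphi$ from buyers to units. Under truthful play $\varphi$ takes the role of $\pi$, so $\mathbb EW'=V_W(\mathbf t)$.

For arbitrary reports $\mathbf r$, substitute $\varphi=\pi\circ\psi$, where $\psi$ is a uniform permutation of the buyers. Then $W'(y)$ is the average score under $W$ of the reports $R(\mathbf r\circ\psi)\circ\psi^{-1}$. The buyers can compute these without knowing $\pi$, so $V_{W'}\le V_W$.

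(b) Let $p_{\mathbf r}$ be the posterior of $\pi$ under efforts $\mathbf t$, given that the signal vector is $\mathbf r$. Take it to be uniform if this event has probability zero. The score $2p_{\mathbf r}(\pi)-\|p_{\mathbf r}\|_2^2$ is unchanged by renaming the buyers, so it is a function of $y$. Reporting $\mathbf r$ on signals $\mathbf s$ loses $\|p_{\mathbf r}-p_{\mathbf s}\|_2^2$ in expectation. Hence the test is honest.

Fix a buyer $i$ and signals $s\ne r$. There are $z,z'\in Z$ with $f_z(s)f_{z'}(r)>f_{z'}(s)f_z(r)$. Consider an assignment that gives $i$ a unit of effort $z$ and another buyer $i'$ a unit of effort $z'$. Choose $\mathbf s$ of positive probability under it, with $s_i=s$ and $s_{i'}=r$. Then $p_{\mathbf s}$ is not invariant under exchanging $i$ and $i'$. If $i$ reports $r$, the posterior computed from the reports is invariant. The two posteriors differ, so the loss is positive. □

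## 4 THE PAYMENT SCHEME

### 4.1 BINARY SIGNALS

Our basic test uses three units and the template $\mathbf t=(1,M,M)$. It rewards the buyers for singling out the low-effort unit. A seller could also make that unit stand out with the cheaper efforts $(M,1,1)$, so we use unequal weights to separate the two cases.

Let $(g_1,g_2)=(2,3)$ if $a+b>1$ and $(g_1,g_2)=(3,2)$ if $a+b<1$. With $|y|=y_1+y_2+y_3$, put

$$W(y)=g_{|y|}\,(|y|-3y_1)\tag{2}$$

for nonconstant $y$, and $W(y)=0$ otherwise.

**Lemma 5.** *If $\beta>0$, this test is honest and has margin $(b-a)/3$. Moreover, $V_W(\mathbf q)\le V_W(\mathbf t)-\zeta\beta$ for every $\mathbf q\ne\mathbf t$.*

*Proof.* Write $p_j=f_{q_j}(1)$ and $d=b-a$. Given $\mathbf s$, a nonconstant report $\mathbf r$ has expected score

$$g_{|\mathbf r|}\sum_i r_i\big(1-3\Pr(\pi(i)=1\mid\mathbf s)\big).$$

The three coefficients of the $r_i$ add up to zero, and buyers with equal signals have equal coefficients. If $\mathbf s$ is constant, all of them vanish.

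If $|\mathbf s|=m\in\{1,2\}$, let $\delta_m=\mathbb E[m-3x_1\mid |x|=m]$. The sum equals $\delta_m$ for the honest report, $-\delta_m$ for its complement, and $\pm\delta_m/2$ for the other nonconstant reports. Since $g_1,g_2\in\{2,3\}$, the honest report or its complement is optimal. Therefore

$$V_W(\mathbf q)=\sum_{m=1}^2\max\{g_mD_m,\,-g_{3-m}D_m\},\tag{3}$$

where $D_m=\delta_m\Pr(|x|=m)$. Direct expansion gives

$$D_1=(p_2-p_1)(1-p_3)+(p_3-p_1)(1-p_2),\qquad D_2=(p_2-p_1)p_3+(p_3-p_1)p_2.$$

At the template, $D_1=2d(1-b)$ and $D_2=2db$ are positive, so the test is honest. Given $|\mathbf s|=m\in\{1,2\}$, any false report loses at least $\delta_m/2$, and a given buyer holds a given signal with probability at least $1/3$. The margin is thus at least $(D_1+D_2)/6=d/3$.

Next consider $p\in\{a,b\}^3$. The template has value $2d\big(g_1(1-b)+g_2b\big)\ge4d$. The point $(b,a,a)$ has value $2d\big(g_2(1-a)+g_1a\big)$, which is smaller by

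$$2d(g_2-g_1)(a+b-1)=2d\beta.$$

At the other six points, $p_1$ equals $p_2$ or $p_3$. Then $|D_1|+|D_2|\le d$, and the value is at most $3d$. So every point of $\{a,b\}^3$ other than the template loses at least $d\beta$.

Finally, (3) is convex in each $p_j$ separately. Round the $p_j$ independently to $\{a,b\}$, preserving their means. This cannot lower the expected value. If $\mathbf q\ne\mathbf t$, the rounded point misses the template with probability at least $\zeta/d$, so the loss is at least $\zeta\beta$. □

**Theorem 6.** *Consider the binary model with blind delivery and $n\ge3$.*

*(a) If $a+b\neq1$, a scheme with linear budget enforces a plan with effort $M$ on $n-1$ units.*

*(b) If $a+b=1$, a scheme enforces a plan with effort $M$ on $\lfloor n/2\rfloor$ units.*

*In each case, no collusion-proof mechanism of the kind in Section 3.2 exceeds this number with positive probability.*

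*Proof.* (a) Use the plan $(1,M,\dots,M)$ and the tuples $J_j=(1,2,\max\{j,3\})$ for $j=1,\dots,n$. Add $6$ to (2), so that $0\le W\le12$, and choose

$$\lambda>\max\Big\{\frac{\bar c}{\zeta\beta},\ \frac{\Delta}{\zeta}\Big\}.$$

Pay the buyers by (1) and pay the seller $\lambda\sum_jW(y_{J_j})$. Lemmas 3 and 5 give (E2) and (E3), and the budget is linear.

Unit $j$ belongs to $J_j$. By Lemmas 2 and 5, departing from the plan on that unit lowers the expected $j$th term of the seller's payment by at least $\lambda\zeta\beta>\bar c$, whatever the reporting rule. No term can rise in expectation. This proves (E1).

(b) Consider the score $y_2-y_1$ with template $(1,M)$. If the two signals agree, every report has expected score zero. Otherwise constant reports score zero, while the honest report and its complement have opposite expected scores. Hence the value is $|p_2-p_1|$, and the test is honest with positive margin.

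Plan effort $M$ on $\lfloor n/2\rfloor$ units and effort $1$ on the rest. Sum the score over all pairs of a low and a high unit, and shift the sum to be nonnegative. By Lemma 2 this is a sound test on all $n$ units. Its value is maximal only if every such pair has probabilities $\{a,b\}$. That leaves the plan and the profile with $1$ and $M$ exchanged, which is no cheaper. Paying the seller a large multiple of the score gives (E1). Lemma 3 with $k=n$ gives the rest.

The upper bounds are Proposition 1(b) and (c). When $a+b=1$, effort $1$ imitates $M$ with $\gamma=\bar c$. □

The scheme in (a) uses only the sign of $a+b-1$, lower bounds on $\zeta$ and $\beta$, and upper bounds on $\bar c$, $C$ and $\Delta$. With two efforts, for example, one scheme serves all technologies with $b\ge0.9$ and $0.2\le a\le0.8$.

### 4.2 FEASIBILITY ANALYSIS FOR GENERAL SIGNALS

We need three lemmas. The first shows that only symmetries reproduce the signal distributions of all extreme efforts at once. The second finds a linear score that penalizes small deviations. The third combines them in a test of constant size.

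**Lemma 7.** *Let $Y$ be a $Z\times S$ matrix with rows in $P$, and let $\kappa$ be a row-stochastic $S\times S$ matrix. If $Y\kappa=F$, then $\kappa\in G$.*

*Proof.* We have $P\subseteq P\kappa$. By dimension, $\kappa$ maps the affine hull of $P$ bijectively onto itself. It does not increase $\ell_1$ distances, so the determinant of its linear part on that hull has absolute value at most one. Thus $P\kappa$ has no more volume than $P$, which forces $P\kappa=P$. It follows that $\kappa$ permutes the vertices, so $F\kappa$ is $F$ with its rows permuted.

Write $F^s$ for column $s$ of $F$. Permuting rows preserves column norms, so

$$\sum_r\Big\|\sum_s\kappa_{sr}F^s\Big\|_2=\sum_s\|F^s\|_2=\sum_r\sum_s\kappa_{sr}\|F^s\|_2 .$$

The triangle inequality is therefore tight for each $r$. The $F^s$ are nonzero and pairwise non-proportional, so no column of $\kappa$ has two positive entries. A square stochastic matrix with this property is a permutation matrix. □

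**Lemma 8.** *There are vectors $u_z\in\mathbb R^S$, $z\in Z$, such that*

$$(f_z-f_{z'})\cdot u_z>0\quad\text{for distinct }z,z'\in Z,\tag{4}$$

$$\sum_zf_z(s)\big(u_z(s)-u_z(r)\big)>0\quad\text{for distinct }s,r\in S.\tag{5}$$

*Proof.* By Gordan's theorem, finitely many linear forms can be made simultaneously positive unless a nontrivial nonnegative combination of them vanishes. Suppose that such a combination exists, with weights $A_{zz'}$ on (4) and $B_{sr}$ on (5). Complete $A$ and $B$ to square matrices with zero row sums. The combination is then $-\langle u,AF+FB\rangle$, so $AF+FB=0$.

Differentiating in $\theta$ shows that $\exp(\theta A)F\exp(\theta B)=F$. Both exponentials are stochastic for $\theta\ge0$, since $A$ and $B$ are Markov generators. By Lemma 7, $\exp(\theta B)$ is a permutation matrix for every $\theta\geq0$, and continuity gives $B=0$.

Hence $\sum_{z'\ne z}A_{zz'}(f_{z'}-f_z)=0$ for every $z$. Since $f_z$ is a vertex, $A=0$ as well. This is a contradiction. □

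Let $K$ be a set of $k=L|Z|$ *reference units*, and let $\mathbf t_K$ assign each extreme effort to $L$ of them. We add one further unit, numbered $0$. For $\rho\in G$, put

$$N_\rho(\mathbf q)=\big|\{j\in K: f_{q_j}\rho\ne f_{t_j}\}\big|.$$

**Lemma 9.** *Fix $w\in\mathbb R^S$ and $\Gamma,\varepsilon>0$. For all sufficiently large $L$ there is a score $W$ on $K\cup\{0\}$ such that*

$$V_W(\mathbf q)\le\max_{\rho\in G}\big[(f_{q_0}\rho)\cdot w-\Gamma N_\rho(\mathbf q)\big]+\varepsilon\quad\text{for all }\mathbf q,\tag{6}$$

$$V_W(\mathbf q)\ge f_{q_0}\cdot w-\varepsilon\quad\text{if }\mathbf q_K=\mathbf t_K.\tag{7}$$

*The same holds on $K$ alone, with the terms containing $w$ deleted.*

*Proof.* For a matrix, let $\|\cdot\|$ be the largest $\ell_1$ norm of a row. Right multiplication by a stochastic matrix does not increase it. Put $\omega=\max w-\min w$.

*Constants.* Take $u$ from Lemma 8 and shift each $u_z$ so that $f_z\cdot u_z=0$. By (4), $f_z$ is the only maximizer of $p\cdot u_z$ over $p\in P$. Scale $u$ until the left sides of (5) exceed $2|Z|\omega$ and

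$$(f_q\rho)\cdot u_z\le-\Gamma\quad\text{for all }q\in Q,\ \rho\in G\text{ with }f_q\rho\ne f_z.\tag{8}$$

By continuity there is $\eta>0$ such that

$$\sum_zX_{zs}\big(u_z(s)-u_z(r)\big)\ge2|Z|\omega\quad\text{whenever }s\ne r\text{ and }\|X-F\|\le2\eta.\tag{9}$$

There is also $\delta\in(0,\eta]$ such that, for $Y$ and $\kappa$ as in Lemma 7,

$$\|Y\kappa-F\|\le3\delta\ \Longrightarrow\ \|Y\rho-F\|\le\eta\ \text{ for some }\rho\in G.\tag{10}$$

Otherwise, counterexamples with $\delta\to0$ would have a limit point with $Y\kappa=F$ and $\|Y\rho-F\|\ge\eta$ for all $\rho\in G$, contrary to Lemma 7. None of these choices depends on $L$.

*The score.* Let $X(y)_{zs}$ be the fraction of reference units with $t_j=z$ that have $y_j=s$, and put

$$U(y)=w(y_0)+\sum_{j\in K}u_{t_j}(y_j).$$

Choose $H$, independent of $L$, with $|U|\le HL$ and $\min w-\Gamma k\ge-HL$. Define

$$W(y)=\begin{cases}U(y)&\text{if }\|X(y)-F\|\le\delta,\\ -HL&\text{otherwise.}\end{cases}$$

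Then $W\le U$ and $|W|\le HL$.

*Concentration.* Fix $\mathbf q$ and a reporting rule. The matrix $Y=\mathbb EX(x)$ has rows in $P$. Let $\kappa_{sr}$ be the fraction of buyers with signal $s$ who report $r$, using an identity row if nobody sees $s$. This matrix is a function of $\mathbf s$.

Given $x$ and $\mathbf s$, the assignment is uniform among the bijections compatible with them. The reports of the buyers with signal $s$ are therefore dealt uniformly at random to the units with signal $s$. Among reference units with $t_j=z$, the number with signal $s$ and report $r$ is hypergeometric, with at most $L$ draws and mean $LX(x)_{zs}\kappa_{sr}$. In particular,

$$\mathbb E[X(y)\mid x,\mathbf s]=X(x)\kappa.\tag{11}$$

By Hoeffding (1963), a sum of at most $L$ indicators, independent or sampled without replacement, deviates from its mean by more than $\theta L$ with probability at most $2\exp(-2\theta^2L)$. A union bound gives

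$$\|X(x)-Y\|\le\delta\quad\text{and}\quad\|X(y)-X(x)\kappa\|\le\delta\tag{12}$$

outside an event of probability $\exp(-\Omega(L))$, uniformly in $\mathbf q$ and the rule. That event contributes $o(1)$ to each expectation below.

If $\mathbf q_K=\mathbf t_K$ and reports are honest, then $W=U$ on (12) and $\mathbb EU=f_{q_0}\cdot w$. This proves (7). For (6) there are two cases.

*Case 1: $\|Y\rho-F\|>\eta$ for all $\rho\in G$.* By (10), $\|Y\kappa-F\|>3\delta$ for every realization of $\kappa$. On (12) we then have $\|X(y)-F\|>\delta$. Thus $\mathbb EW\le-HL+o(1)$, which suffices by the choice of $H$.

*Case 2: $\|Y\rho-F\|\le\eta$ for some $\rho\in G$.* Relabel every signal by $\rho$, adjust the rule so that the reports stay the same, and define $\kappa$ for the relabeled signals. Now $x_j\sim f_{q_j}\rho$, and $\|X(x)-F\|\le2\eta$ except with exponentially small probability.

Fix $x$ satisfying this bound, together with $\mathbf s$. If all reports equal the signals, then $U(y)=U(x)$. Otherwise some off-diagonal entry of $\kappa$ is at least $1/(k+1)\ge1/(2L|Z|)$. By (11) and (9),

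$$\mathbb E[U(y)\mid x,\mathbf s]-U(x)\le\omega-L\sum_{s\ne r}\kappa_{sr}\sum_zX(x)_{zs}\big(u_z(s)-u_z(r)\big)\le0 .$$

Using (8), we conclude that

$$\mathbb EW\le\mathbb EU(x)+o(1)\le(f_{q_0}\rho)\cdot w-\Gamma N_\rho(\mathbf q)+o(1).$$

This proves (6). Without unit $0$, the same proof applies with $w=0$. □

We can now prove the general result. Condition (b) below says that $e$ could be strictly induced if the mechanism saw the true signals.

**Theorem 10.** *Let $f$ and $c$ be known, and suppose that either*

*(a) $e$ is extreme and has no imitation cheaper than $e$, or*

*(b) $G$ is trivial and, for some $w\in\mathbb R^S$, $e$ is the unique maximizer of $f_q\cdot w-c(q)$.*

*Then there is $k$, depending only on $f$, $c$ and $e$, such that for every $n>k$ a blind delivery scheme with linear budget enforces a plan with effort $e$ on at least $n-k$ units.*

*Conversely, if $e$ has a cheaper imitation, the fraction of units receiving $e$ is bounded away from one, uniformly over $n$ and the collusion-proof mechanisms of Section 3.2. For extreme $e$, condition (a) is thus necessary and sufficient.*

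*Proof.* The converse is Proposition 1(c). For the construction, we first find $w$ and $\gamma>0$ such that

$$(f_q\rho)\cdot w-c(q)\le f_e\cdot w-c(e)-\gamma\,\mathbf 1[f_q\rho\ne f_e]\quad\text{for all }q\in Q,\ \rho\in G.\tag{13}$$

Under (b) this is immediate. Under (a), the pairs with $f_q\rho=f_e$ satisfy $c(q)\ge c(e)$. For the other pairs, take $w$ to be a large multiple of a linear functional maximized over $P$ only at $f_e$.

Apply both versions of Lemma 9, with a common $L$, to $\Gamma=\bar c+\gamma$ and $\varepsilon=\gamma/3$. Call the scores $W$ (with unit $0$) and $T$ (without it). The plan is $\mathbf t_K$ on $K$ and $e$ elsewhere.

*The seller.* Let $v=V_W(\mathbf t_K,e)$, and let $\sigma=\max\{0,c(\mathbf t_K)-c(\mathbf q_K)\}$ be his saving on the reference units. We claim that

$$V_W(\mathbf q_K,q_0)-c(q_0)\le v-c(e)-\sigma.\tag{14}$$

Let $\rho$ attain the maximum in (6). Since $\rho$ permutes the vertices of $P$, the corresponding image of $\mathbf t_K$ also uses each extreme effort $L$ times. It therefore costs $c(\mathbf t_K)$, and so $\sigma\le\bar cN_\rho$.

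Suppose that $N_\rho=0$ and $f_{q_0}\rho=f_e$. Then $(\mathbf q_K,q_0)$ is an image of the template and has value $v$, while (13) gives $c(q_0)\ge c(e)$. Thus (14) holds. In every other case, (6), (13) and (7) give

$$V_W(\mathbf q_K,q_0)-c(q_0)\le f_e\cdot w-c(e)-\bar cN_\rho-\gamma+\varepsilon\le v-c(e)-\sigma .$$

By Lemma 4(a), we may make $W$ honest without losing (14). Shift it to be nonnegative and pay the seller

$$\sum_{j\notin K}W(y_K,y_j).$$

By Lemma 2 and (14), any joint strategy gives him a net payoff of at most

$$(n-k)\big(v-c(e)-\sigma\big)-c(\mathbf t_K)+\sigma\ \le\ (n-k)\big(v-c(e)\big)-c(\mathbf t_K).$$

Truthful play attains the right side. This proves (E1).

*The buyers.* We have $V_T(\mathbf t_K)\ge-\varepsilon$. If $\mathbf q_K$ is not an image of $\mathbf t_K$, then every $N_\rho$ is at least one, so $V_T(\mathbf q_K)\le-\gamma+\varepsilon=-2\varepsilon$.

Make $T$ honest by Lemma 4(a). Then add a positive multiple of the test from Lemma 4(b), small enough to keep a strict gap between the template and all non-images. The sum is honest and has positive margin. Images have the same value as the template, so it is sound. After a shift, Lemma 3 with $J_1=\dots=J_n=K$ gives (E2) and (E3).

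Neither score depends on $n$, so the budget is linear. □

**Corollary 11.** *Under the schemes of Theorems 6 and 10, truthful play is a perfect Bayesian equilibrium of the game without communication, including lying benefits and reporting costs.*

*Proof.* The plans contain every extreme effort. Each signal therefore has positive probability, and beliefs follow from Bayes' rule. The best response conditions follow from (E1) and (E3). □

### 4.3 MARKED UNITS

A seller might try to undo the shuffle by marking his units. Extend the binary model by letting him attach to each unit, at no cost, one of $m$ marks that the recipient sees. With $m\ge n$, Proposition 1(a) applies. A bounded number of marks can be tolerated, however. The mechanism requires the seller to use all his marks on the reference units, which leaves none to stand in for quality.

**Theorem 12.** *Consider the binary model with known $f$ and $c$ and with $a+b\ne1$. Suppose that the seller privately knows $m$, while the mechanism knows only a bound $\bar m\geq m$. There is $k$, independent of $n$, such that for every $n>k$ a blind delivery mechanism with linear budget enforces effort $M$ on at least $n-k$ units. The seller first announces $m$, and (E1) and (E2) hold even against joint strategies with a false announcement. The constants depend on $\bar m$.*

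*Proof.* For known $m$, regard (effort, mark) pairs as efforts and (signal, mark) pairs as signals. The extreme efforts are the pairs $(1,\ell)$ and $(M,\ell)$. A symmetry preserves the multiset of probabilities in a distribution, and $\{a,1-a\}\ne\{b,1-b\}$. So $(M,1)$ has no cheaper imitation, and Theorem 10(a) supplies a scheme.

Let $K_m$ be its reference set and $T_m$ its sound test, rescaled to $[0,1]$. Let $v_m$ be the value of the template. Non-images have value at most $v_m-\gamma_m$ for some $\gamma_m>0$. Every image uses all $m$ marks, so a seller with fewer marks produces only non-images.

There is a constant $H$ that bounds, in absolute value, each buyer's expected payment and the seller's net payoff per unit in all these schemes, however the reports are generated. For buyers this holds because a reference unit is received with probability $|K_m|/n$.

After announcement $m$, run the scheme for $m$ with the following additional payments:

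$$\text{seller: }\ n\Big(B_m+\Lambda_m\big(T_m(y_{K_m})-v_m\big)\Big),$$

$$\text{buyer }i:\ \ B_m+\Lambda_m\Big(\tfrac{n}{|K_m|}\mathbf 1[\pi(i)\in K_m]\,T_m(y_{K_m})-v_m\Big).$$

By Lemma 2 and soundness, (E1)–(E3) still hold after a true announcement. Choose nonnegative constants in the order $B_1,\Lambda_1,B_2,\Lambda_2,\dots$ so that

$$B_m\ge B_{m'}+\Lambda_{m'}+2H\quad\text{for }m'<m,\qquad \Lambda_m\gamma_m\ge B_m+2H.$$

Measure the seller's payoff per unit, and let $m$ be the true number of marks. Truthful play gives each player at least $B_m-H$. Announcing $m'<m$ gives at most $B_{m'}+\Lambda_{m'}+H\le B_m-H$. By Lemma 2, announcing $m'>m$ gives at most $B_{m'}+H-\Lambda_{m'}\gamma_{m'}\le-H$. No false announcement therefore helps any player.

Adding $\max_m\Lambda_m$ to every $B_m$ makes all payments nonnegative and keeps the budget linear. Take $k=\max_m|K_m|$. □

## 5 CONCLUSION

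Keeping the assignment secret lets a sanctioning mechanism work even when the seller controls every report. With asymmetric binary noise, the loss is exactly one low-effort unit per batch. For almost every finite technology, a constant number of reference units suffices for any effort that verifiable signals could strictly induce.

The results have limits. Truthful play maximizes every player's expected payment net of effort cost, but need not be the only equilibrium. Outside lying benefits are covered for individual deviations, whereas the guarantee for coalitions concerns the money they can share among themselves. A single payment can be of order $n$, although each buyer's expected payment is bounded. The platform must also be able to deliver interchangeable units without revealing their numbers.

Two questions remain open. One is the smallest number of reference units for a general technology, which our compactness argument does not determine. The other is the exact loss for non-extreme efforts when the technology has symmetries.

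## References

Dasgupta, A., and Ghosh, A. 2013. Crowdsourced judgement elicitation with endogenous proficiency. *WWW*.

Dellarocas, C. 2000. Immunizing online reputation reporting systems against unfair ratings and discriminatory behavior. *ACM EC*.

Gao, X. A., Wright, J. R., and Leyton-Brown, K. 2016. Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse. arXiv:1606.07042.

Goldreich, O., Micali, S., and Wigderson, A. 1991. Proofs that yield nothing but their validity. *Journal of the ACM* 38.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Jurca, R., and Faltings, B. 2007. Obtaining reliable feedback for sanctioning reputation mechanisms. *Journal of Artificial Intelligence Research* 29.

Jurca, R., and Faltings, B. 2009. Mechanisms for making crowds truthful. *Journal of Artificial Intelligence Research* 34.

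Kong, Y. 2022. More dominantly truthful multi-task peer prediction with a finite number of tasks. *ITCS*. arXiv:2103.02214.

Kong, Y., and Schoenebeck, G. 2019. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation* 7.

Miller, N., Resnick, P., and Zeckhauser, R. 2005. Eliciting informative feedback: The peer-prediction method. *Management Science* 51.

Ortner, J., and Chassang, S. 2018. Making corruption harder: Asymmetric information, collusion, and crime. *Journal of Political Economy* 126.

Rahman, D. 2012. But who will monitor the monitor? *American Economic Review* 102.

von Negenborn, C., and Pollrich, M. 2020. Sweet lemons: Mitigating collusion in organizations. *Journal of Economic Theory* 189.

Witkowski, J. 2010. Truthful feedback for sanctioning reputation mechanisms. *UAI*. arXiv:1203.3527.

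Witkowski, J., Seuken, S., and Parkes, D. C. 2011. Incentive-compatible escrow mechanisms. *AAAI*.
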